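# Sample-Optimal Neighborhood Selection in Subquadratic Time for Walk Summable Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of the graph of a walk summable Gaussian graphical model on $n$ nodes whose nonzero partial correlations have magnitude at least $\kappa$. We give a forward-backward algorithm that uses $N=O(\kappa^{-2}\log n)$ samples, which is optimal, and runs in time $N^{O(1)}n^{2-c/\log(1/\kappa)}$. All constants are absolute, and no bound on the condition number is assumed. The main new tool is a geometric theorem: at every scale, the variables of a walk summable model have a neighborhood cover with constant stretch and polylogarithmic overlap.

## 1 Introduction

A Gaussian graphical model records the conditional dependencies of a Gaussian vector in the support of its inverse covariance matrix. When this graph is sparse, a number of samples logarithmic in the dimension $n$ can determine it. The data then have size nearly linear in $n$. Yet the usual selection procedures examine all pairs of variables, and so take at least quadratic time. This paper shows that for walk summable models the quadratic cost can be avoided while keeping the optimal order of samples.

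### 1.1 Related Work

Walk summable models were introduced in [1], and Anandkumar et al. [2] learned them under a local separation condition. Our starting point is the work of Yang, Etesami and Kiyavash [3]. They consider $\alpha$ walk summable models whose inverse covariance matrix has diagonal in $[d_{min},d_{max}]$ and nonzero off-diagonal entries of magnitude at least $a$. Their Theorem 6 recovers a neighborhood from $Ca^{-2}\log n$ samples, where the constant produced by the proof depends on these parameters. For fixed parameters the cost is $O(n)$ per node, hence $O(n^2)$ in total.

Later work removed the dependence on the spectrum. Let $\kappa$ be the smallest magnitude of a nonzero partial correlation, and $\Delta$ the maximum degree. Misra, Vuffray and Lokhov [4] learn general models from $O(\Delta\kappa^{-2}\log n)$ samples in time $n^{O(\Delta)}$. Kelner, Koehler, Meka and Moitra [5] learn walk summable models from $O(\Delta\kappa^{-4}\log n)$ samples in polynomial time. For the subclass of attractive models they need $O(\Delta\kappa^{-2}\log(1/\kappa)\log n)$ samples in polynomial time, or $O(\kappa^{-2}\log n)$ samples in time $O(n^{\Delta+1})$. All of these algorithms take at least quadratic time. Wang, Wainwright and Ramchandran [6] showed that $\Omega(\kappa^{-2}\log n)$ samples are necessary.

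Subquadratic methods include the stochastic search of Peixoto [7] and the covariance query algorithms of Lugosi et al. [8] for tree-like graphs. Neither gives a sample-optimal guarantee for all walk summable models. For a graph with one edge, our problem is the Gaussian form of the light bulb problem. Valiant [9] and Karppa, Kaski and Kohonen [10] solve that problem by fast matrix multiplication. Their algorithms require almost all pairs to be weakly correlated, whereas in a walk summable model every correlation may be close to one.

### 1.2 Our contribution

We ask whether optimal sample complexity and subquadratic time can hold together. Theorem 3 shows that they can. Every walk summable model is recovered from $N=O(\kappa^{-2}\log n)$ samples in time
$$N^{O(1)}\,n^{2-c/\log(1/\kappa)}.$$
The setting of [3] is covered with $\kappa=\min\{a/d_{max},1/2\}$, and $\alpha$ no longer appears. At this sample size, the exponent has the same form as the one that [10] gives for finding a single edge.

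Our algorithm is a forward-backward search, in the tradition of [11, 12, 3, 5], that may add two nodes at once. Two obstacles must be overcome to make it fast.

First, there are $n^2$ possible pair moves. A Euclidean spanner [13] reduces them to $n^{1+\varepsilon}$, but its stretch grows as $\varepsilon\to0$, and stretch costs samples. With constant stretch, the overhead $n^{\varepsilon}$ exceeds the whole saving when $\kappa$ is small. We prove that walk summable models have covers of constant stretch and overlap $O(\log^4n)$ (Theorem 1). This reduces the pair moves to a nearly linear number. The closest result we know is that of Alev et al. [14], who split a graph into pieces of small resistance diameter while keeping most of its own edges. We must cover all nearby pairs, adjacent or not.

Second, a missing neighbor may be almost determined by the nodes already selected, which hides it from a correlation search. We show that such a node is either close to a random landmark or belongs to a short list that can be computed quickly.

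Section 2 fixes notation. Section 3 presents the covers. Section 4 gives the algorithm and analyzes its efficiency, correctness and sample complexity. Section 5 concludes, and Section 6 contains the proofs.

## 2 Preliminaries

### 2.1 Gaussian graphical models

Let $X$ be a centered Gaussian vector indexed by $V=\{1,\dots,n\}$, with covariance $\Sigma\succ0$ and $J=\Sigma^{-1}$. An unknown mean can be removed by subtracting samples in pairs. The neighborhood of $i$ is $\mathcal N_i=\{k\ne i:J_{ik}\neq0\}$. Put $R=I-D^{-1/2}JD^{-1/2}$, where $D=\operatorname{diag}J$, and let $|R|$ be its entrywise absolute value.

**Assumption 1.** The model is walk summable, that is, $\||R|\|_2<1$. Every edge satisfies $|R_{ik}|\ge\kappa$, for a known $\kappa\in(0,1/2]$.

The algorithm is unaffected by rescaling the variables, so the analysis assumes $\Sigma_{jj}=1$. We regard the $X_j$ as unit vectors in $L^2$, write $\Pi_E$ for the projection onto a subspace $E\subseteq L^2$, and set $\sigma_j^2=1/J_{jj}$.

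**Lemma 1.** There are $t_j>0$ such that the following hold with $Y_j=t_jX_j$. Let $T\subseteq V$ and $K=\Sigma_{T,T}^{-1}$.

(a) We can write $K=\sum_b bb^T$, where each $f_b=b^TX_T$ is a multiple of some $Y_j$ or $Y_j\pm Y_k$. Moreover $K\preceq2\operatorname{diag}K$.

(b) $\sum_b\|f_b\|^2=|T|$, and $\sum_b\|\Pi_Ef_b\|^2\le\dim E$ for every subspace $E$.

(c) $|\langle Y_j,Y_k\rangle|\le\min\{t_j^2,t_k^2\}$.

(d) $|\mathcal N_i|\le\kappa^{-2}$, and $\sigma_k^2\le\operatorname{Var}(X_i|X_k)\le\sigma_i^2/\kappa^2$ for $k\in\mathcal N_i$.

*Proof.* See Appendix 6.1.

These facts are essentially known. The rescaling is from [15], part (b) is a form of Foster's theorem on effective resistances, and bounds like (d) appear in [5].

### 2.2 Geometric representation

Given $N$ samples, let $x_j\in\mathbb R^N$ be the vector of observations of $X_j$ divided by $\sqrt N$. Thus $\hat\Sigma_{jk}=\langle x_j,x_k\rangle$. Define
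$$u_j=x_j/\|x_j\|,\qquad d(j,k)=\min_\pm\|u_j\pm u_k\|.$$
The function $d$ satisfies the triangle inequality. Let $P_S$ project onto the span of $\{x_j:j\in S\}$, and let $P_S^\perp=I-P_S$. The loss and the unit residual of node $i$ are
$$L_i(S)=\|P_S^\perp x_i\|^2,\qquad r_i(S)=P_S^\perp x_i/\|P_S^\perp x_i\|.$$
For every nonzero $f$ in the span of $\{x_j:j\in S\cup B\}$,
$$L_i(S\cup B)\le\Big(1-\frac{\langle r_i(S),f\rangle^2}{\|f\|^2}\Big)L_i(S).\tag{1}$$

Let $A\geq1$ be the absolute constant of Proposition 1 below. We fix
$$\theta=\frac{\kappa^2}{300},\qquad\tau=\frac{\theta}{6(66A)^2},\qquad s=\lceil8/\tau\rceil+4,\qquad N=\lceil C_1\kappa^{-2}\log n\rceil,$$
where $C_1$ is a sufficiently large absolute constant. We count real arithmetic operations and random draws at unit cost, and $O^*(\cdot)$ hides a factor $N^{O(1)}$. We assume that $n$ exceeds a large absolute constant, since otherwise we can append independent variables.

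Write $x_i=\sum_{k\in\mathcal N_i}w_{ik}x_k+\xi_i$, where $w_{ik}=-J_{ik}/J_{ii}$.

**Lemma 2.** With probability at least $1-n^{-2}$, the following event $\mathcal E$ holds.

- (E1) $\frac12\Sigma_{T,T}\preceq\hat\Sigma_{T,T}\preceq2\Sigma_{T,T}$ whenever $|T|\le2s$.
- (E2) $\|(P_{S\cup\mathcal N_i}-P_{S\cap\mathcal N_i})\xi_i\|^2\le\frac\tau{40}\sigma_i^2|S\triangle\mathcal N_i|$ for all $i$ and all $S\subseteq V\setminus\{i\}$.

On $\mathcal E$, for $|S|\le s$ and $j\ne k$,
$$\tfrac14\operatorname{Var}(X_k|X_S)\le\|P_S^\perp u_k\|^2\le4\operatorname{Var}(X_k|X_S),\tag{2}$$
$$\tfrac14\operatorname{Var}(X_j|X_k)\le d(j,k)^2\le8\operatorname{Var}(X_j|X_k),\tag{3}$$
$$\tfrac14\|X_j\pm X_k\|\le\|u_j\pm u_k\|\le4\|X_j\pm X_k\|.\tag{4}$$

*Proof.* See Appendix 6.2.

By (3) and Lemma 1(d), on $\mathcal E$ we have
$$d(j,k)\ge\sigma_j/2\ \text{ for all }k\ne j,\qquad d(i,k)\le3\sigma_i/\kappa\ \text{ for }k\in\mathcal N_i.\tag{5}$$

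We also need a very rough nearest neighbor for every node.

**Lemma 3.** In time $O^*(n)$ one can find nodes $a_i\ne i$ such that, with probability at least $1-n^{-2}$, the distances $\eta_i=d(i,a_i)$ satisfy $\eta_i\le n^6\min_{j\ne i}d(i,j)$ for all $i$.

*Proof.* Draw a standard Gaussian $v\in\mathbb R^N$. There are at most $n^2$ vectors $f=u_j\pm u_k$ with $j<k$. Each satisfies $n^{-5}\|f\|\le|\langle v,f\rangle|\le n\|f\|$, except with probability $n^{-5}+2e^{-n^2/2}$. If all do, then $\big||\langle v,u_j\rangle|-|\langle v,u_k\rangle|\big|$ lies between $n^{-5}d(j,k)$ and $n\,d(j,k)$. Sort the numbers $|\langle v,u_j\rangle|$, and let $a_i$ be the other node whose number is closest to that of $i$. ∎

## 3 Sparse covers for walk summable models

In a general Euclidean point set, the points near a subspace of dimension $q$ can have exponentially many well separated projections. In a walk summable model the number is linear in $q$.

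**Lemma 4.** Let $z_1,\dots,z_m\in\{\pm Y_j:j\in V\}$ lie within distance $\delta$ of a subspace $E$. If their projections onto $E$ are pairwise at least $\epsilon$ apart, then
$$m\le1+2(1+16\delta^2/\epsilon^2)\dim E.$$

*Proof.* At most one point has $\|\Pi_Ez_a\|<\epsilon/2$; discard it. The pairs with $\|\Pi_E(z_a+z_{a'})\|<\epsilon/2$ form a matching; discard one point of each. At least $(m-1)/2$ points remain, and they belong to distinct nodes. Apply Lemma 1(a) to this set $T$ of nodes.

Each $f_b$ is a multiple of a vector whose projection onto $E$ has norm at least $\epsilon/2$ and whose distance from $E$ is at most $2\delta$. Hence $\|f_b\|^2\le(1+16\delta^2/\epsilon^2)\|\Pi_Ef_b\|^2$. Sum over $b$ and use Lemma 1(b). ∎

Applying this lemma along a decreasing chain of subspaces gives our structural result. It does not use the lower bound $\kappa$.

**Theorem 1 (Sparse covers).** For every walk summable model with unit variances and every $\rho>0$, there is a family $\mathcal C$ of subsets of $\{\pm X_j:j\in V\}$ such that:

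- every member has diameter at most $1088\rho$;
- any two points at distance at most $\rho$ lie in a common member;
- every point lies in $O(\log^4n)$ members.

*Proof.* See Appendix 6.3.

The construction of $\mathcal C$ uses the unknown covariance. Its existence is enough, however, to show that a greedy procedure on the data has a small output. Call a unit vector an *atom over* $W\subseteq V$ if it is given as a linear combination of at most two vectors $u_j$ with $j\in W$.

**Proposition 1.** There is an absolute constant $A\ge1$ with the following property. Assume $\mathcal E$ and the conclusion of Lemma 3, and let $W\subseteq V$. With probability at least $1-n^{-3}$, one can compute in time $O^*(n^{1.2})$ a set of $O^*(n)$ atoms over $W$ such that the following holds. Whenever distinct $k,l\in W$ have a common neighbor in $V$, the shorter of $u_k\pm u_l$ is a linear combination of these atoms whose coefficients have absolute sum at most $A\,d(k,l)$.

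*Proof.* See Appendix 6.4.

## 4 Neighborhood selection in subquadratic time

### 4.1 The forward-backward algorithm

Fix a node $i$ and a set $S\subseteq V\setminus\{i\}$, and put $r=r_i(S)$. We call $S$ *pruned* if $L_i(S\setminus\{j\})\ge(1+\tau)L_i(S)$ for every $j\in S$. We call $S$ *stalled* if both of the following hold.

- (F1) $\langle r,f\rangle^2\le\theta\|f\|^2$ for all distinct $k,l\in\mathcal N_i\setminus S$ and all $f\in\operatorname{span}(u_k,u_l)$.
- (F2) $\langle r,u_k\rangle^2\le\theta\|P_S^\perp u_k\|^2$ for all $k\in\mathcal N_i\setminus S$.

A node must never be offered itself as a regressor. To arrange this, label the nodes in binary and consider the sets obtained by prescribing one bit. Let $\mathcal W$ consist of all nonempty unions of two such sets. Then $|\mathcal W|=O(\log^2n)$, and whenever $k,l\ne i$, some $W\in\mathcal W$ contains $k$ and $l$ but not $i$.

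For each $W\in\mathcal W$, draw $\lceil4\sqrt n\log n\rceil$ independent uniform elements of $W$, as in [16]. They form the set $Z_W$ of *landmarks*. For $k\in W$, let $c(k)$ be its nearest landmark under $d$, and put $\lambda_k=d(k,c(k))$. These are computed directly in time $O^*(n^{3/2})$. The landmarks miss the $\lceil\sqrt n\rceil$ elements of $W$ closest to $k$ with probability at most $n^{-4}$. So with probability at least $1-n^{-2}$,
$$|\{l\in W:d(k,l)<\lambda_k\}|\le\sqrt n\quad\text{for all }W\in\mathcal W\text{ and }k\in W.\tag{6}$$

The *dictionary* $\mathcal D_W$ consists of the atoms of Proposition 1, the vectors $u_k$ for $k\in W$, and the normalization of the shorter of $u_k\pm u_{c(k)}$ for each $k\in W\setminus Z_W$. Its size is $O^*(n)$.

**Algorithm 1: Selecting all neighborhoods**

1. Compute the nodes $a_i$, the landmarks and the dictionaries. Set $S_i\leftarrow\{a_i\}$ and mark every node active.
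2. While some node is active:
   - *Backward step.* For each active $i$, while some $j\in S_i$ has $L_i(S_i\setminus\{j\})<(1+\tau)L_i(S_i)$, remove one such $j$.
   - Run Algorithm 2.
   - *Forward step.* For each active $i$, if some proposal $B$ has $L_i(S_i\cup B)\le(1-3\tau)L_i(S_i)$, add one such $B$ to $S_i$. Otherwise mark $i$ inactive.
3. Output $S_1,\dots,S_n$.

**Algorithm 2: Generating proposals**

For each $W\in\mathcal W$ and all active $i\notin W$, with $r_i=r_i(S_i)$:

1. Propose $\{c\}$ for every $c\in Z_W$.
2. Propose $\{k\}$ for every $k\in W\setminus Z_W$ with $\|P_{S_i}^\perp u_k\|\le\lambda_k/32$.
3. Draw $\lceil N\sqrt n\rceil$ random atoms from $\mathcal D_W$. If one has $\langle r_i,f\rangle^2\ge3\tau$, propose its support. Otherwise propose the support of every $f\in\mathcal D_W$ with $\langle r_i,f\rangle^2\ge6\tau$.

The idea of starting from one good regressor, to remove the dependence on the condition number, is from [5].

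### 4.2 Algorithm Efficiency

Steps 2 and 3 of Algorithm 2 are carried out for all nodes together. We use the amplify-and-aggregate method of [9, 10, 17] in the following form.

**Lemma 5.** Let $m=\lceil n^{1/3}\rceil$ and $\gamma=10^{-4}$. There are an absolute $c>0$ and an integer $g\le n^{0.01}$ with $g^2=\Omega(n^{c/\log(1/\kappa)})$ for which the following holds. Suppose we are given at most $m$ points $y\in\mathbb R^N$ and at most $m$ quadratic polynomials $\varphi$ that are nonnegative at these points. Then all pairs with $\varphi(y)\ge1$ can be listed in time $O^*(m^2/g^2+g^2h)$, where $h$ is the number of pairs with $\varphi(y)>1-\gamma$.

*Proof.* See Appendix 6.5.

For step 2, the next lemma bounds $h$.

**Lemma 6.** Assume $\mathcal E$ and (6). For every $W\in\mathcal W$ and every $S$ with $|S|\le s$, at most $2s\sqrt n$ nodes $k\in W$ satisfy $\|P_S^\perp u_k\|<\lambda_k/16$.

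*Proof.* See Appendix 6.6.

We say that *preprocessing succeeds* if $\mathcal E$, (6), and the conclusions of Lemma 3 and Proposition 1 (for every $W\in\mathcal W$) all hold.

**Proposition 2.** Suppose that preprocessing succeeds and $|S_i|\le s$ for all $i$.

(a) With probability at least $1-n|\mathcal W|e^{-N}$, Algorithm 2 takes time $O^*(n^2/g^2)$.

(b) Every active $i$ whose set $S_i$ is not stalled receives a proposal $B$ with $L_i(S_i\cup B)\le(1-3\tau)L_i(S_i)$.

*Proof.* See Appendix 6.7.

### 4.3 Correctness

The backward step keeps the sets small, and the search can stop only at the true neighborhood.

**Theorem 2.** Assume $\mathcal E$. Let $S\subseteq V\setminus\{i\}$ be pruned, with $|S|\le s$. Then $|S|\le s-2$. If $S$ is also stalled, then $S=\mathcal N_i$.

*Proof.* See Appendix 6.8.

### 4.4 Sample Complexity

**Theorem 3 (Structural consistency in subquadratic time).** There are absolute constants $C,c>0$ such that, under Assumption 1, Algorithm 1 uses $N\le C\kappa^{-2}\log n$ independent samples, runs in time
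$$O\big(N^C\,n^{2-c/\log(1/\kappa)}\big),$$
and with probability at least $1-1/n$ returns $S_i=\mathcal N_i$ for all $i\in V$.

*Proof.* Preprocessing takes time $O^*(n^{3/2})$ and succeeds with probability $1-O(n^{-2})$. Assume that it does. Every proposal to $i$ has at most two nodes and excludes $i$. By Theorem 2 and induction, $|S_i|\le s$ at all times.

Consider the potential $\Phi_i=\log L_i(S_i)+\tau|S_i|$. A removal does not increase it, and an accepted proposal lowers it by at least $\tau$. By (E1), $L_i(S_i)\ge\sigma_i^2/2$ throughout. Initially, Lemma 3 and (5) give
$$L_i(\{a_i\})\le2\eta_i^2\le18n^{12}\sigma_i^2/\kappa^2.$$
This also holds for an isolated node, for which $\sigma_i=1$ and $\eta_i\le\sqrt2$. Thus every node becomes inactive within $2+\tau^{-1}\log(36n^{12}/\kappa^2)=O^*(1)$ rounds.

When $i$ becomes inactive, $S_i$ is pruned, and it is stalled by Proposition 2(b). Theorem 2 gives $S_i=\mathcal N_i$.

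Each evaluation of $L_i$ costs $O^*(1)$. By Proposition 2(a), all rounds together take time $O^*(n^2/g^2)$, except with probability $nN^{O(1)}e^{-N}\le n^{-2}$. Stopping the algorithm when it exceeds this budget makes the time bound unconditional. ∎

**Remark 1.** The sample size is optimal up to a constant factor, as in [6]. The $\binom n2$ unit-variance models with a single edge of correlation $\kappa$ satisfy Assumption 1. Each has divergence $-\frac12\log(1-\kappa^2)\le\kappa^2$ from the independent model. Fano's inequality then forces $N=\Omega(\kappa^{-2}\log n)$.

**Remark 2.** Taking the most frequent output over independent batches reduces the failure probability to any $\delta\in(0,1)$ with $O(\kappa^{-2}\log(n/\delta))$ samples.

## 5 Conclusion and future work

We showed that every walk summable Gaussian graphical model can be learned from the optimal order of samples, in time that is polynomial in all parameters and subquadratic in $n$ for each fixed $\kappa$. The result is asymptotic. The constants are large and the algorithm uses fast rectangular matrix multiplication, so we make no claim about practical speed. Two questions remain open.

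- Our exponent tends to $2$ as $\kappa\to0$. Can it be made independent of $\kappa$ at the optimal sample size? We do not know this even for one edge. For the related random closest pair problem, Alman, Andoni and Zhang [18] improve the saving in the exponent by a doubly logarithmic factor.
- Can the overlap in Theorem 1 be made constant?

## 6 Appendix

### 6.1 Proof of Lemma 1

The vector $h=\sum_{p\ge0}|R|^p\mathbf 1$ is positive and satisfies $|R|h\le h$. Put $t_j=\sqrt{J_{jj}}/h_j$. The inverse covariance matrix $M$ of $Y$ has entries $h_jh_k(I-R)_{jk}$, so it is diagonally dominant.

Marginalizing a node $v$ replaces $M_{jk}$ by $M_{jk}-M_{jv}M_{vk}/M_{vv}$. In row $j$, this deletes the entry $M_{jv}$ and changes the other entries by a total of at most $|M_{jv}|\sum_{k\ne v}|M_{vk}|/M_{vv}\le|M_{jv}|$. Hence every $Y_T$ has a diagonally dominant inverse covariance matrix.

(a) A symmetric diagonally dominant matrix with positive diagonal is a nonnegative combination of the matrices $e_je_j^T$ and $(e_j\pm e_k)(e_j\pm e_k)^T$. Undoing the scaling gives the decomposition. Each $b$ has at most two nonzero entries, so $bb^T\preceq2\operatorname{diag}(bb^T)$.

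(b) For $v\in L^2$, let $\phi=(\langle X_j,v\rangle)_{j\in T}$. Then $\sum_b\langle f_b,v\rangle^2=\phi^TK\phi$, which is the squared norm of the projection of $v$ onto the span of $X_T$. Sum over an orthonormal basis of that span, or of $E$.

(c) The inverse of a diagonally dominant $2\times2$ positive definite matrix is diagonally dominant. Apply this to $T=\{j,k\}$.

(d) We have $\kappa^2|\mathcal N_i|\le\sum_kR_{ik}^2\le\|R\|_2^2<1$. For an edge, $M_{ik}^2\ge\kappa^2M_{ii}M_{kk}$ and $M_{kk}\ge|M_{ik}|$, so $|M_{ik}|\ge\kappa^2M_{ii}$. For the appropriate sign, $M\succeq|M_{ik}|(e_i\pm e_k)(e_i\pm e_k)^T$. This gives
$$\operatorname{Var}(Y_i|Y_k)\le\operatorname{Var}(Y_i\pm Y_k)\le1/|M_{ik}|\le1/(\kappa^2M_{ii}).$$
Dividing by $t_i^2$ yields the upper bound. Since the variances are one, $\operatorname{Var}(X_i|X_k)=\operatorname{Var}(X_k|X_i)\ge\sigma_k^2$. ∎

### 6.2 Proof of Lemma 2

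The singular values of an $N\times p$ standard Gaussian matrix, $p\le N$, lie within $\sqrt p+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$. Take $p\le2s\le N/64$ and $t=\sqrt N/8$. A union bound over at most $(n+1)^{2s}$ sets shows that (E1) fails with probability at most $n^{-3}$, because $s=O(\kappa^{-2})$ and $C_1$ is large.

For (E2) we group the sets by $h=|S\triangle\mathcal N_i|$, as in the analysis of exhaustive search in [5]. The case $h=0$ is trivial. The vector $\xi_i$ is Gaussian with covariance $\sigma_i^2I/N$ and is independent of $(x_j)_{j\ne i}$. The projection in (E2) has rank at most $h$. Since $\mathbb E e^{\chi_h^2/4}=2^{h/2}$, a given inequality fails with probability at most $(\sqrt2e^{-\tau N/160})^h\le n^{-6h}$. There are at most $n^h$ sets for each $i$ and $h$, so the total is at most $2n^{-4}$.

Inequality (2) follows from (E1), which also gives $\frac12\le\|x_k\|^2\le2$. Inequality (3) follows from (2) and $\|P_{\{k\}}^\perp u_j\|^2\le d(j,k)^2\le2\|P_{\{k\}}^\perp u_j\|^2$. For (4), use (E1) and the elementary bound
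$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{2\|y-y'\|}{\|y\|}.\tag{7}$$
Take $(y,y')=(x_j,\mp x_k)$ for the upper bound, and $(X_j/\|x_j\|,\mp X_k/\|x_k\|)$ for the lower bound. ∎

### 6.3 Proof of Theorem 1

We first work with the point set $\mathcal Y=\{\pm Y_j:j\in V\}$.

**Claim.** Let $H$ be a graph on $\mathcal Y$ whose edges have length at most $1$. There is a family of sets of diameter at most $68$, with every point in $O(\log^3n)$ of them, such that at least half of the edges of $H$ lie inside a member.

*Proof of the claim.* Put
$$\ell=\lceil\log_2n\rceil+2,\qquad\epsilon=\ell^{-1/2},\qquad\Gamma=3+3200\ell.$$
We construct subspaces $E_0\supseteq E_1\supseteq\cdots$ and edge sets $H_0\supseteq H_1\supseteq\cdots$ with two invariants: $\dim E_j\le n2^{-j}$, and every endpoint of $H_j$ is within distance $10$ of $E_j$. Start with $E_0=\operatorname{span}\mathcal Y$ and $H_0=H$. Level $j$ has four steps, and we stop when no edges remain.

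*Step 1: form cells.* Choose a maximal set of endpoints of $H_j$ whose projections onto $E_j$ are pairwise at least $\epsilon$ apart. Assign each endpoint to a chosen point whose projection is within $\epsilon$ of its own. This partitions the endpoints into cells of diameter at most $22$. For a cell $U$, let $y_U\in E_j$ be the projection of its chosen point, and write $y_p=y_U$ for $p\in U$. By Lemma 4 there are at most $\Gamma\dim E_j$ cells if $E_j\ne\{0\}$, and one cell otherwise.

*Step 2: cover the heavy pairs of cells.* Let $w(U,U')$ count the ordered pairs in $U\times U'$ that are current edges, and let $w(U)=\sum_{U'}w(U,U')$. While some cells $U,U'$, possibly equal, have $w(U,U')>w(U)/(8\Gamma)$, record an arrow $U\to U'$ and remove all edges between them.

Each arrow out of $U$ multiplies the integer $w(U)\le4n^2$ by less than $1-1/(8\Gamma)$. So $U$ has $O(\Gamma\log n)$ outgoing arrows. For each cell $U'$, add the set
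$$U'\cup\bigcup_{U\to U'}U$$
to the family. Cells joined by an arrow were joined by an edge, so this set has diameter at most $3\cdot22+2=68$. These sets cover all removed edges, and each point lies in $O(\log^2n)$ of them.

Let $H_j'$ be the set of remaining edges. If $E_j=\{0\}$, there is one cell and $H_j'$ is empty. Hence there are at most $\ell$ levels.

*Step 3: halve the dimension.* Let $w$ now refer to $H_j'$. On the cells with $w(U)>0$, define the symmetric matrix $M(U,U')=w(U,U')/\sqrt{w(U)w(U')}$. No heavy pair remains, so
$$\|M\|_F^2=\sum_{U,U'}\frac{w(U,U')}{w(U)}\cdot\frac{w(U,U')}{w(U')}\le\frac{\Gamma\dim E_j}{8\Gamma}=\frac{\dim E_j}8.$$
Thus at most $\frac12\dim E_j$ eigenvalues of $M$ are $\frac12$ or larger. Let $E_{j+1}$ be spanned by the vectors $\sum_U\psi(U)\sqrt{w(U)}\,y_U$, where $\psi$ ranges over the corresponding eigenvectors. Put $Q_j=\Pi_{E_j}-\Pi_{E_{j+1}}$.

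For $v$ in the range of $Q_j$, the vector $\phi(U)=\sqrt{w(U)}\langle y_U,v\rangle$ is orthogonal to all these eigenvectors. Therefore $\|\phi\|^2\le2\phi^T(I-M)\phi$. Summing over an orthonormal basis of the range gives
$$\sum_{\{p,p'\}\in H_j'}\big(\|Q_jy_p\|^2+\|Q_jy_{p'}\|^2\big)\le2\sum_{\{p,p'\}\in H_j'}\|Q_j(y_p-y_{p'})\|^2.$$
Since $\|Q_j(p-y_p)\|\le\epsilon$, we have $\|Q_jp\|^2\le2\|Q_jy_p\|^2+2\epsilon^2$ and $\|Q_j(y_p-y_{p'})\|^2\le2\|Q_j(p-p')\|^2+8\epsilon^2$. Hence
$$\sum_{\{p,p'\}\in H_j'}\big(\|Q_jp\|^2+\|Q_jp'\|^2\big)\le8\sum_{\{p,p'\}\in H}\|Q_j(p-p')\|^2+36\epsilon^2|H|.\tag{8}$$

*Step 4: restore the invariant.* Abandon every edge of $H_j'$ that has an endpoint farther than $10$ from $E_{j+1}$. The other edges form $H_{j+1}$.

Every edge is eventually covered or abandoned, so it remains to count the abandoned ones. The $Q_j$ have mutually orthogonal ranges and all edges have length at most $1$. So the right sides of (8), summed over the levels, total at most $44|H|$.

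An edge abandoned at level $j$ belongs to $H_0',\dots,H_j'$, and one of its endpoints satisfies
$$\sum_{t\le j}\|Q_tp\|^2=\operatorname{dist}(p,E_{j+1})^2>100.$$
It therefore contributes more than $100$ to the sum of the left sides. At most $0.44|H|$ edges are abandoned, which proves the claim.

Apply the claim to all pairs at distance at most $1$, then to the pairs still uncovered, and so on. After $O(\log n)$ applications all pairs are covered. The argument is invariant under a common rescaling of $\mathcal Y$. So for each $\rho'>0$, the pairs of $\mathcal Y$ at distance at most $\rho'$ have a cover of diameter at most $68\rho'$ and overlap $O(\log^4n)$.

We now return to the unit vectors. If $\rho>1$, one set containing all points suffices. Suppose that $\rho\le1$, and that $p\in\{\pm X_j\}$ and $p'\in\{\pm X_k\}$ satisfy $\|p-p'\|\le\rho$, with $t_j\le t_k$. By Lemma 1(c),
$$t_j/t_k\ge\langle p,p'\rangle\ge1-\rho^2/2\ge1/2.$$
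Hence $\|t_jp-t_kp'\|\le t_j\rho+(t_k-t_j)\le2t_k\rho$.

For each integer $b$, let $I_b=\{j:2^{b-2}<t_j\le2^b\}$. Take the cover of $\mathcal Y$ at scale $\rho'=2^{b+1}\rho$, restrict its members to the nodes of $I_b$, and normalize the points. By (7), the resulting sets have diameter at most $2\cdot68\cdot2^{b+1}\rho/2^{b-2}=1088\rho$. The pair $p,p'$ is covered when $2^{b-1}<t_k\le2^b$. Each node belongs to two classes $I_b$, so the overlap remains $O(\log^4n)$. ∎

### 6.4 Proof of Proposition 1

*A coarse cover.* Let $G$ be a standard Gaussian matrix with $m_0=\lceil c_0\log n\rceil$ rows and $N$ columns, where $c_0$ is a small absolute constant. The lower tail of $\chi^2_{m_0}/m_0$ at $t<1$, and its upper tail at $t>1$, are at most $(te^{1-t})^{m_0/2}$. So there is an absolute $A_0$ such that, after rescaling $G$, with probability at least $1-n^{-3}$,
$$\|p-p'\|\le\|Gp-Gp'\|\le A_0\|p-p'\|\quad\text{for all }p,p'\in\{\pm u_j:j\in V\}.$$

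Given a subset $\mathcal P$ of these points and $\rho>0$, let $\mathcal B(\rho)$ consist of the nonempty sets
$$\{p\in\mathcal P:\|Gp-z\|\le2A_0\rho\},\qquad z\in(A_0\rho/\sqrt{m_0})\,\mathbb Z^{m_0}.$$
Each has diameter at most $4A_0\rho$. The lattice has covering radius $A_0\rho/2$, so every subset of $\mathcal P$ of diameter at most $\rho$ lies in one of them. By comparing volumes, a point lies in $2^{O(m_0)}$ of these sets. They can be enumerated, one coordinate of $z$ at a time, in $2^{O(m_0)}$ steps. Choose $c_0$ so that these quantities are $O(n^{0.1})$.

*Scales.* For each $\rho\in\{2^j:j\in\mathbb Z\}$, let
$$\mathcal P_\rho=\{\pm u_k:k\in W,\ n^{-6}\eta_k\le\rho\le24\kappa^{-2}\eta_k\}.$$
Each node occurs at $O(\log(n/\kappa))$ scales, so $\sum_\rho|\mathcal P_\rho|=O^*(n)$.

Suppose that $k,l$ have a common neighbor $i$. By (5) and Lemma 1(d),
$$d(k,l)\le6\sigma_i/\kappa\le6\sigma_k/\kappa^2\le12\eta_k/\kappa^2.$$
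Also $d(k,l)\ge n^{-6}\eta_k$, and the same bounds hold with $\eta_l$. So $\pm u_k$ and $\pm u_l$ belong to $\mathcal P_\rho$ at the scale $\rho\in[d(k,l),2d(k,l))$.

*Sparsification at one scale.* Fix a nonempty $\mathcal P=\mathcal P_\rho$. Place a spanning star on each member of $\mathcal B(\rho)$, and let $H$ be the union of these stars. It has $O(n^{0.1}|\mathcal P|)$ edges, each of length at most $4A_0\rho$. Points at distance at most $\rho$ are joined by a path of at most two edges.

Put $A_1=64\cdot1088A_0$. Apply Theorem 1 at scale $16A_0\rho$ and transfer it to the data by (4). We obtain a family $\mathcal C$ of subsets of $\mathcal P$, each of diameter at most $A_1\rho$, that covers every edge of $H$ and has total size
$$\Lambda=\sum_{C\in\mathcal C}|C|=O(|\mathcal P|\log^4n).$$
Each $C$ is contained in a member of $\mathcal B(A_1\rho)$. The procedure below does not need to know $\mathcal C$.

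We replace dense subgraphs by stars, in the spirit of [19]. The *$t$-core* of a graph is its largest subgraph of minimum degree at least $t$. It is found in linear time by repeatedly deleting vertices of smaller degree. Let $t$ run down through the powers of two, from the first one above $2n$ to $1$. In pass $t$, visit each $B\in\mathcal B(A_1\rho)$ and compute the $t$-core of the remaining edges of $H$ inside $B$. If it is nonempty, output a spanning star on its vertices and delete the core's edges from $H$.

The first pass outputs nothing. After pass $t$, no $B$ contains a remaining subgraph of minimum degree at least $t$. Hence each $C$ spans at most $t|C|$ remaining edges, and at most $t\Lambda$ edges remain in all. In pass $t/2$, a core with $v$ vertices has at least $tv/4$ edges. That pass therefore outputs at most $4\Lambda$ star edges. After pass $1$, no edge of $H$ remains.

In total we output $O(|\mathcal P|\log^5n)$ edges, each of length at most $4A_0A_1\rho$. Points at distance at most $\rho$ are joined by a path of at most four of them. Each edge of $H$ lies in $O(n^{0.1})$ sets $B$, so the time is $O^*(n^{0.2}|\mathcal P|)$.

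The atoms are the vectors $(p-p')/\|p-p'\|$ for the output edges $\{p,p'\}$ at all scales. Summing along a path proves the proposition with $A=32A_0A_1$. ∎

### 6.5 Proof of Lemma 5

We use Coppersmith's theorem [20]: an $M\times D$ matrix and a $D\times M$ matrix with $D\le M^{0.17}$ can be multiplied in $M^2(\log M)^{O(1)}$ arithmetic operations.

Put $q=\lfloor c_1\log n/\log(1/\kappa)\rfloor$ and $g=\lfloor e^{\gamma q/2}\rfloor$, for a small absolute $c_1$. The bounds on $g$ hold with $c=\gamma c_1$. If $q=0$, then $g=1$ and we check all pairs. Assume $q\ge1$.

The number of monomials of degree at most $2q$ in $N$ variables is $D=\binom{N+2q}{2q}$. For $0<z<1$ it satisfies $Dz^{2q}\le(1-z)^{-N-1}$. Taking $z=\kappa^2/(200C_1)$ gives
$$\log D\le2q\log(200C_1/\kappa^2)+2z(N+1)\le0.05\log n$$
when $c_1$ is small enough. Since $m/g\ge n^{0.32}$, we have $D\le(m/g)^{0.17}$ and $mD\le m^2/g^2$.

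Divide the polynomials, and separately the points, into at most $\lceil m/g\rceil$ groups of size at most $g$. For each group of polynomials, compute the coefficient vector of $\sum\varphi^q$. For each group of points, sum the vectors of monomial values. This takes time $O^*(mD)$. One matrix product then gives $\sum_{\varphi,y}\varphi(y)^q$ for every pair of groups, in time $O^*(m^2/g^2)$.

Search exhaustively through each pair of groups whose sum is at least $1$. By nonnegativity, this finds every pair with $\varphi(y)\ge1$. Since $g^2(1-\gamma)^q<1$, each searched pair of groups contains a value above $1-\gamma$. So at most $h$ pairs of groups are searched, each at cost $O^*(g^2)$. ∎

### 6.6 Proof of Lemma 6

Among the nodes in question, repeatedly pick a remaining $k$ with the largest $\lambda_k$ and discard all $l$ with $d(k,l)<\lambda_k$, including $k$ itself. By (6), each pick discards at most $\sqrt n$ nodes. The set $T$ of picked nodes satisfies $d(k,l)\ge\max\{\lambda_k,\lambda_l\}$ for distinct $k,l\in T$. It suffices to show $|T|\le2s$, and we may assume $|T|\ge2$.

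Let $E$ be the span of $X_S$. By (2), $\operatorname{dist}(X_k,E)\le\lambda_k/8$ for $k\in T$. Consider $f=b_kX_k+b_lX_l$ with distinct $k,l\in T$ and $|b_k|\ge|b_l|$. Then $\operatorname{dist}(f,E)\le|b_k|d(k,l)/4$, while (3) gives
$$\|f\|^2\ge b_k^2\operatorname{Var}(X_k|X_l)\ge b_k^2d(k,l)^2/8.$$
So $\|\Pi_Ef\|^2\ge\|f\|^2/2$. This applies to every $f_b$ in Lemma 1(a), and Lemma 1(b) yields $|T|/2\le\dim E\le s$. ∎

### 6.7 Proof of Proposition 2

**(a)** Fix $W$. Step 1 takes time $O^*(n^{3/2})$.

For step 2, sort the nodes $k\in W\setminus Z_W$ of each landmark $c$ by increasing $\lambda_k$, and cut the list into consecutive pieces of size $m$, the last possibly shorter. There are $O^*(n/m)$ pieces in all. Say that $i$ *reaches* $k$ if $\|P_{S_i}^\perp u_{c(k)}\|\le2\lambda_k$. By the triangle inequality, every node to be proposed to $i$ is reached by $i$, and every reached node has $\|P_{S_i}^\perp u_k\|\le3\lambda_k$.

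For given $i$ and $c$, the reached nodes form a final segment of the list. So at most one piece is partly reached. Finding the segments and checking these pieces directly costs $O^*(n|Z_W|m)=O^*(n^{11/6})$.

For each piece, split the nodes $i$ that reach all of it into batches of size at most $m$. Apply Lemma 5 to each batch, with
$$y_k=u_k/\lambda_k,\qquad\varphi_i(y)=\frac{9-\|P_{S_i}^\perp y\|^2}{9-32^{-2}}.$$
These values are nonnegative, and $\varphi_i(y_k)\ge1$ is exactly the condition in step 2. If $\varphi_i(y_k)>1-\gamma$, then $\|P_{S_i}^\perp y_k\|^2<32^{-2}+9\gamma<16^{-2}$. By Lemma 6 this happens for at most $2sn^{3/2}$ pairs. There are $O^*(n^2/m^2)$ calls, with total cost $O^*(n^2/g^2+g^2n^{3/2})$.

In step 3, sampling costs $O^*(n^{3/2})$. If more than a fraction $n^{-1/2}$ of the atoms satisfy $\langle r_i,f\rangle^2\ge3\tau$, the sample contains one, except with probability $e^{-N}$. Outside these failure events, each node not served by its sample has $O^*(\sqrt n)$ such atoms. Split these nodes and the atoms into batches of size at most $m$, and apply Lemma 5 to every pair of batches with $\varphi_i(f)=\langle r_i,f\rangle^2/(6\tau)$. Since $|\mathcal D_W|=O^*(n)$, the cost is again $O^*(n^2/g^2+g^2n^{3/2})$.

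As $g\le n^{0.01}$, all of these costs are $O^*(n^2/g^2)$. Sum over $W\in\mathcal W$.

**(b)** Write $S=S_i$ and $r=r_i$. By step 3 and (1), it suffices to exhibit either a successful proposal from steps 1 and 2, or an atom $f\in\mathcal D_W$ with $i\notin W$ and
$$|\langle r,f\rangle|\ge\sqrt{6\tau}=\sqrt\theta/(66A).$$

Suppose that (F1) fails for $k,l$. Choose $W$ containing $k,l$ but not $i$. The vectors $u_k+u_l$ and $u_k-u_l$ are orthogonal and span the same plane as $u_k,u_l$. So one of them, say $v$, satisfies $|\langle r,v\rangle|\ge\sqrt{\theta/2}\,\|v\|$. If $v$ is the shorter one, Proposition 1 gives an atom with $|\langle r,f\rangle|\ge\sqrt{\theta/2}/A$. Otherwise $\|v\|\ge\sqrt2$, and one of the atoms $u_k,u_l$ has $|\langle r,f\rangle|\ge\sqrt\theta/2$.

Suppose that (F2) fails for $k$. Put $\delta=\|P_S^\perp u_k\|$, so that $|\langle r,u_k\rangle|>\sqrt\theta\,\delta$. Choose $W$ containing $k$ but not $i$. If $k\in Z_W$ or $\delta\le\lambda_k/32$, then $\{k\}$ is proposed. It succeeds by (1) with $f=P_S^\perp u_k$.

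Otherwise, take $p\in\{\pm u_{c(k)}\}$ with $\|u_k-p\|=\lambda_k<32\delta$. Then $\|P_S^\perp p\|\le33\delta$, and one of the following holds.

- $|\langle r,p\rangle|\ge\sqrt\theta\,\delta/2$. By (1) with $f=P_S^\perp p$, the proposal $\{c(k)\}$ lowers the loss by a fraction at least $\theta/66^2\ge3\tau$.
- $|\langle r,u_k-p\rangle|\ge\sqrt\theta\,\delta/2$. The atom $f=(u_k-p)/\lambda_k$ then has $|\langle r,f\rangle|\ge\sqrt\theta/64$. ∎

### 6.8 Proof of Theorem 2

We drop the subscript $i$ from $L_i$, $\sigma_i$, $\xi_i$ and $w_{ik}$, and write $P_Sx_i=\sum_{j\in S}\beta_jx_j$. By (E1), $L(S)\ge\sigma^2/2$.

*Two inequalities.* Let $U$ be disjoint from $S$, with $T=S\cup U$ of size at most $2s$. Put $K=\Sigma_{T,T}^{-1}$ and $K'=\Sigma_{S,S}^{-1}$. From (E1) and $K\preceq2\operatorname{diag}K$,
$$\Big\|\sum_{j\in T}v_jx_j\Big\|^2\ge\frac14\sum_{j\in T}\frac{v_j^2}{K_{jj}}\quad\text{for all }v\in\mathbb R^T.\tag{9}$$

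Since $S$ is pruned, every $j\in S$ satisfies
$$\tau L(S)\le L(S\setminus\{j\})-L(S)=\beta_j^2\|P_{S\setminus\{j\}}^\perp x_j\|^2\le2\beta_j^2/K'_{jj}.$$
The matrix $K_{S,S}-K'=K_{S,U}K_{U,U}^{-1}K_{U,S}$ is positive semidefinite, has rank at most $|U|$, and is dominated by $2\operatorname{diag}K_{S,S}$. So the nonnegative numbers $1-K'_{jj}/K_{jj}$ sum to at most $2|U|$. It follows that for every $F\subseteq S$,
$$\sum_{j\in F}\frac{\beta_j^2}{K_{jj}}\ge\frac\tau2L(S)\,(|F|-2|U|).\tag{10}$$

*The size bound.* Take $U=\{i\}$ and $F=S$. Applying (9) to $x_i-\sum_j\beta_jx_j$ and then (10) gives $L(S)\ge\frac\tau8L(S)(|S|-2)$. Hence $|S|\le2+8/\tau\le s-2$.

*A stalled set has little left to gain.* Now suppose that $S$ is stalled, and take
$$U=\mathcal N_i\setminus S,\qquad F=S\setminus\mathcal N_i,\qquad T=S\cup U.$$
Here $|U|\le\kappa^{-2}\le s$. Let $\phi_j=\langle r_i(S),x_j\rangle$ for $j\in T$; this vector vanishes on $S$. By (E1) and Lemma 1(a),
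$$\frac{L(S)-L(T)}{L(S)}=\phi^T\hat\Sigma_{T,T}^{-1}\phi\le2\sum_b(b^T\phi)^2.$$
Only vectors $b$ with a nonzero entry in $U$ contribute.

If $b$ has two nonzero entries in $U$, then (F1) and (E1) give $(b^T\phi)^2\le2\theta\|f_b\|^2$. These $f_b$ lie in the span of $X_U$. By Lemma 1(b), such terms sum to at most $2\theta|U|$.

If $b$ has exactly one nonzero entry $b_k$ in $U$, then (F2) and (E1) give
$$(b^T\phi)^2\le2\theta b_k^2\operatorname{Var}(X_k|X_S)=2\theta\,b_U^TK_{U,U}^{-1}b_U.$$
Since $\sum_bb_Ub_U^T=K_{U,U}$, these terms also sum to at most $2\theta|U|$.

Thus $L(S)-L(T)\le8\theta|U|L(S)\le L(S)/2$. In particular $L(S)\le2L(T)\le2\|\xi\|^2\le4\sigma^2$, where the last step is (E1) on $\mathcal N_i\cup\{i\}$. We conclude that
$$L(S)-L(T)\le32\theta|U|\sigma^2.\tag{11}$$

*Exact recovery.* Consider
$$z=P_Sx_i-\sum_{k\in\mathcal N_i}w_kx_k-P_{S\cap\mathcal N_i}\xi=(P_S-P_T)x_i+(P_T-P_{S\cap\mathcal N_i})\xi.$$
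The second expression, together with (11) and (E2), gives
$$\|z\|^2\le64\theta|U|\sigma^2+\frac\tau{20}(|U|+|F|)\sigma^2.$$

In the first expression, the coefficient of $x_k$ is $-w_k$ for $k\in U$, and the coefficient of $x_j$ is $\beta_j$ for $j\in F$. For $k\in U$ we have $K_{kk}\le J_{kk}$, so $w_k^2/K_{kk}\ge J_{ik}^2/(J_{ii}^2J_{kk})\ge\kappa^2\sigma^2$. The left side of (10) is nonnegative and $L(S)\ge\sigma^2/2$, so that left side is at least $\frac\tau4\sigma^2(|F|-2|U|)$. By (9),
$$4\|z\|^2\ge\Big(\kappa^2|U|+\frac\tau4(|F|-2|U|)\Big)\sigma^2.$$

Comparing the two bounds on $\|z\|^2$ yields
$$\Big(\kappa^2-256\theta-\frac7{10}\tau\Big)|U|+\frac\tau{20}|F|\le0.$$
Both coefficients are positive, because $\tau\le\theta=\kappa^2/300$. Hence $U=F=\emptyset$, that is, $S=\mathcal N_i$. ∎
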